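# Cross-Dictionary Pooling and the Sample Complexity of Dictionary Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A dictionary fitted to training signals is useful only if it also represents new signals. The classical distribution-free guarantees come from uniform convergence, and they leave open how many signals the best learner needs.

We determine this number at every sufficiently small fixed accuracy, up to logarithmic factors. The model has $p$ atoms of arbitrary coherence, $k$-sparse codes of bounded norm, $p\ge Ck$, and unrestricted dimension. The answer is

$$N_{\rm proper}=\widetilde\Theta(pk),\qquad N_{\rm pooled}=\widetilde\Theta(p).$$

A proper learner returns one dictionary of the prescribed size and sparsity. A pooled learner may use $O(p\log 2k)$ atoms and sparsity $O(k)$.

The pooled learner retains competing candidate atoms and resolves them only as finely as the data require. The lower bound applies to every proper learner. It combines a rigidity theorem for sparse representations with atoms whose content is absorbed by the remaining coefficients.

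**Index Terms:** dictionary learning, sample complexity, minimax excess risk, improper learning, coherent atoms

## 1. Introduction

Given signals $x_1,\dots,x_N$, dictionary learning commonly solves

$$\widehat D\in\arg\min_{D=(d_1,\dots,d_p)}\ \frac1N\sum_{t=1}^N\ \min_{\|c\|_0\le k,\ \|c\|\le B}\|x_t-Dc\|^2,\qquad \|d_j\|\le1. \tag{1}$$

The fitted atoms are then used to encode further signals from the same source. Maurer and Pontil (2010), Vainsencher, Mannor and Bruckstein (2011), and Gribonval et al. (2015) bounded the required sample size by controlling all dictionaries at once. Even a sharp bound of that kind would not determine the sample complexity, because another learner might avoid the dictionaries that overfit. In particular, it has remained unclear whether sparsity must enter the answer.

Our approach resembles the retain–project–coarsen principle of Peng (2026). Peng shows that one fitted dictionary can claim more about its atoms than the data justify. The remedy there is to keep all compatible explanations, map them to the space of physical atoms, and report only the supported resolution. Peng also shows that a change of atoms is invisible in a signal when the coefficients can absorb it.

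These ideas were developed for confidence sets in a fixed-dimensional Gaussian model. The first has a parallel in our distribution-free learner and the second in our hard distributions. For fixed $B$ and small excess risk $\varepsilon$, we obtain, up to logarithms,

$$\frac{pk}{\varepsilon}\lesssim N_{\rm proper}\lesssim\frac{pk}{\varepsilon^2},\qquad\frac p\varepsilon\lesssim N_{\rm pooled}\lesssim\frac p{\varepsilon^2}. \tag{2}$$

Our contributions are the following.

1. We give a pooled learner whose sample size is nearly linear in $p$, logarithmic in $k$, and independent of dimension and coherence.
2. We prove that every proper learner needs $\widetilde\Omega(pk)$ signals, even to compete with a well-conditioned dictionary.
3. We prove a dimension-free rigidity lemma: accurate sparse representation of a suitable distribution fixes the dictionary up to a low-rank error and a small error in operator norm.

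Earlier work is of three kinds.

- **Generalization bounds.** Vainsencher et al. obtain order $dp$, up to logarithms, in dimension $d$ under an incoherence condition. Gribonval et al. weaken that condition to a lower restricted isometry property. The dimension-free bounds of Maurer and Pontil are at least quadratic in $p$. Excess-risk lower bounds of order $p$ are known for quantization (Bartlett et al., 1998). We know of none that grows with $k$. Jung et al. (2016) treat a different loss, the parameter error in a generative model.
- **Relaxed outputs.** Bhaskara and Tai (2019) study norm-bounded sparse codes. They factor a given matrix in polynomial time, with size and sparsity enlarged by factors polynomial in $k/\varepsilon$. Hazan and Ma (2016) allow other decoders. Bach et al. (2008) convexify by removing the limit on dictionary size. Proper and improper sample complexity are known to differ in multiclass learning (Daniely and Shalev-Shwartz, 2014).
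- **Identifiability and hardness.** Garfinkle and Hillar (2019) prove stability of dictionaries with instance-dependent constants. Arora et al. (1997) use probabilistically checkable proofs to show computational hardness of approximate linear problems. Our use of such proofs is information-theoretic and needs no complexity assumption.

## 2. Model and Cross-Dictionary Representation

### 2.1 Signals, dictionaries, and risk

Signals are drawn independently from an arbitrary distribution $\mu$ on the unit ball of $H=\ell^2$. Atoms also lie in this ball. For $k\le p$ and $B\ge1$, put

$$h_{k,B}(D,x)=\min_{\|c\|_0\le k,\ \|c\|\le B}\|x-Dc\|^2,\qquad \mathcal L_{k,B}(D)=\mathbb E_\mu\, h_{k,B}(D,x).$$

Let $\mathrm{OPT}$ be the infimum of $\mathcal L_{k,B}$ over dictionaries with $p$ atoms.

A *proper learner* is any possibly randomized rule that returns $p$ atoms. We write $N_{\rm proper}(p,k,B,\varepsilon)$ for the least sample size at which some proper learner satisfies

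$$\mathbb E\,\mathcal L_{k,B}(\widehat D)\le \mathrm{OPT}+\varepsilon\quad\text{for every }\mu.$$

A *pooled learner* competes with the same $\mathrm{OPT}$, but has the larger budgets $p'$ and $k'$ given in (4). Its sample complexity is $N_{\rm pooled}$.

### 2.2 Measures on physical atoms

Instead of a labelled dictionary, consider a finitely supported measure $\rho$ on the unit ball. With $\Lambda=12B\sqrt k$, define

$$\ell(\rho,x)=\min_{a:\ \int|a|\,d\rho\le\Lambda}\ \Big\|x-\int a(u)\,u\,d\rho(u)\Big\|^2+2\int a^2\,d\rho. \tag{3}$$

A signal may now combine atoms that belong to different candidate dictionaries. The quadratic term pays for converting the measure back into an ordinary dictionary, by Maurey's sampling argument (Pisier, 1981).

**Lemma 2.1 (Sampling a dictionary).** Let $\rho$ have integer mass $p'$, and let $\widehat D$ consist of $p'$ independent draws from $\rho/p'$. For $\varepsilon\in(0,1)$, $k'=\lceil2\Lambda^2/\varepsilon\rceil$, and every signal $x$,

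$$\mathbb E\,h_{k',1}(\widehat D,x)\le\ell(\rho,x)+3\varepsilon.$$

## 3. Pooling, Resolution, and Near-Linear Sample Size

### 3.1 The learner

Set

$$J=\Big\lceil\log_2\frac{6B\sqrt k}{\varepsilon}\Big\rceil,\quad w=\Big\lceil\frac{576pB^2}{\varepsilon}\Big\rceil,\quad p'=wJ,\quad k'=\Big\lceil\frac{288kB^2}{\varepsilon}\Big\rceil. \tag{4}$$

The learner keeps one finite bank for each resolution $\theta_j=2^{-j}$, $1\le j\le J$. Candidates in bank $j$ are strings $\sigma\in\{0,\pm1\}^N$ with at most $\theta_j^{-2}$ nonzero entries. Each starts with weight one. Round $t$ has four steps.

1. **Project.** Map each candidate to the vector $\theta_j\sum_{s<t}\sigma_sr_{j,s}$, rescaled to norm one if it is longer. Let $\pi_{j,t}$ be the image of the normalized weights, and put $\rho_t=w\sum_j\pi_{j,t}$.
2. **Encode.** Solve (3) for $(\rho_t,x_t)$. Let $r_t$ be the residual, and let $2\tau_t\ge0$ be a Lagrange multiplier of the constraint.
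3. **Coarsen.** Put $r_{j,t}=r_t$ if $\theta_j\ge2\tau_t$, and $r_{j,t}=0$ otherwise.
4. **Retain.** Keep every candidate. Double its weight if its vector $u$ satisfies $|\langle u,r_{j,t}\rangle|\ge\theta_j$.

After $N$ rounds, choose $t$ uniformly and sample $\widehat D$ from $\rho_t$ as in Lemma 2.1.

Each bank applies weighted majority (Littlestone and Warmuth, 1994) to possible runs of the perceptron (Novikoff, 1962), following Ben-David et al. (2009).

**Lemma 3.1 (Tracking an atom at one resolution).** For every signal sequence, every $j$, and every $\|d\|\le1$,

$$\#\{t:|\langle d,r_{j,t}\rangle|\ge3\theta_j\}\le2\sum_t\pi_{j,t}\{u:|\langle u,r_{j,t}\rangle|\ge\theta_j\}+\frac{2\log_2(2N+1)}{\theta_j^2}.$$

### 3.2 Risk bound and optimality

At resolution $\theta$, an atom is missed in about $\theta^{-2}$ rounds, and each miss costs about $\theta^2$. These factors cancel. An atom used often with small coefficients is therefore no more expensive to learn than one used rarely with large coefficients.

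**Theorem 3.2 (Pooled learning).** For every $\mu$, the learner returns $p'$ atoms with

$$\mathbb E\,\mathcal L_{k',1}(\widehat D)\le\mathrm{OPT}+5\varepsilon+\frac{72\,pB^2J\log_2(2N+1)}{\varepsilon N}.$$

Thus $\widetilde O(pB^2/\varepsilon^2)$ signals give excess risk $6\varepsilon$. Rescaling $\varepsilon$ changes only the constants in (4). No further enlargement of the budgets improves the dependence on $p$.

**Proposition 3.3 (Lower bound for arbitrary budgets).** Let $\varepsilon\le1/8$. A learner with any fixed finite number of atoms and unrestricted codes needs $N\ge p/(16\varepsilon)$ to reach excess risk $\varepsilon$.

## 4. Rigidity and the Minimax Cost of a Single Dictionary

### 4.1 Rigidity of sparse representations

Exhibiting a dictionary that overfits does not give a minimax lower bound. Reconstruction loss never penalizes representing too much, so a learner might cover every plausible signal at once. We must rule this out for all dictionaries. The next lemma provides the needed control.

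**Lemma 4.1 (Rigidity modulo low rank).** For all $R,B\ge1$ and $\xi>0$, there is $\delta\in(0,1)$ with the following property. Let $P$ be a multiple of $2k$, and let $G:\mathbb R^P\to H$ satisfy $\|c\|\le\|Gc\|\le R\|c\|$.

There is a distribution $\nu$ on $\{Gc:\|c\|_0\le k,\ \|c\|=1/R\}$ such that every dictionary $D$ with at most $(1+\delta)P$ atoms and $\mathbb E_\nu h_{k,B}(D,x)\le\delta$ has the form

$$D=GM+E_1+E_2,\qquad \operatorname{rank}E_1\le\xi P,\qquad\|E_2\|_{\rm op}\le\xi. \tag{5}$$

Here $M$ has entries in $[-1,1]$ and at most one nonzero entry in each row and column.

### 4.2 Minimax lower bound and matching upper bound

In the hard instances, most atoms are fixed by Lemma 4.1. Each of a further $\Omega(p)$ atoms stores $\widetilde\Omega(k)$ symbols. A signal using such an atom reveals only one symbol, because the other active atoms absorb the rest. A proper learner has too few free atoms to cover all values of the unseen symbols.

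**Theorem 4.2 (Lower bound for every proper learner).** There is an absolute constant $C_1$ such that, for every $B\ge1$, there are $c_B,C_B,\varepsilon_B>0$ for which

$$N_{\rm proper}(p,k,B,\varepsilon)\ge\frac{c_B\,pk}{\varepsilon\log^{C_1}(2k)}\qquad\text{whenever }p\ge C_Bk,\ \varepsilon\le\varepsilon_B.$$

The hard distributions lie in dimension $O_B(p)$.

The matching upper bound is a covering argument based on random projection, a standard device in this area (see Biau et al., 2008). We include it for completeness.

**Proposition 4.3 (Empirical risk minimization).** The estimator (1) has expected excess risk at most $C\sqrt{pk/N}\,\log^2(2BpN)$.

The same answer holds for the class studied by Gribonval et al.

**Corollary 4.4 (Restricted isometry class).** There is an absolute $s_0>0$ such that the following holds for each fixed $s\in(0,s_0]$. Consider unit-atom dictionaries with $\|Dc\|\ge s\|c\|$ for all $k$-sparse $c$, and place no norm constraint on the codes. For $p\ge C_sk$ and small fixed $\varepsilon$, proper learning of this class has sample complexity $\widetilde\Theta(pk)$. Pooled learning has sample complexity $\widetilde\Theta(p)$.

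### 4.3 Summary of the regimes

For fixed $B$ and small fixed $\varepsilon$, the results are as follows.

| Output | Atoms | Sparsity | Samples |
|---|---|---|---|
| Proper | $p$ | $k$ | $\widetilde\Theta(pk)$ |
| Pooled | $O(p\log2k)$ | $O(k)$ | $\widetilde\Theta(p)$ |

When $k$ is a small constant fraction of $p$, the gap is quadratic.

## 5. Discussion and Scope

The bounds match in $p$ and $k$ up to logarithms. They leave a factor $1/\varepsilon$ open in (2), and we have not optimized the dependence on $B$. Some restriction such as $p\ge Ck$ is needed, since $p=k$ is principal component analysis.

The results allow arbitrary coherence, but they do not cover unbounded codes on arbitrarily ill-conditioned dictionaries. The pooled learner has banks of size exponential in $k$, and we make no claim of computational efficiency.

## 6. Conclusion

Whether sparsity enters the sample complexity of dictionary learning depends on what the learner must return. Committing to one dictionary with the prescribed budgets costs $\widetilde\Theta(pk)$ signals. Pooling candidate atoms across dictionaries reduces the cost to $\widetilde\Theta(p)$.

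# Supplementary Material

Throughout, $C$ denotes an absolute constant that may change between lines.

## S1. Proofs for Pooled Learning

We first justify sampling from a measure, then analyze one bank, and finally combine the banks by duality.

### S1.1 Proof of Lemma 2.1

Let $a$ attain (3), let $u_i$ be the sampled atoms, and put $\beta=\varepsilon/\Lambda$. If $|a(u_i)|\ge\beta$, set $c_i=a(u_i)$. Otherwise set $c_i=\beta\operatorname{sign}a(u_i)$ with probability $|a(u_i)|/\beta$, and $c_i=0$ with the remaining probability. Given $u_i$,

$$\mathbb Ec_i=a(u_i),\qquad \mathbb Ec_i^2\le a(u_i)^2+\beta|a(u_i)|,\qquad \mathbb P(c_i\ne0)\le|a(u_i)|/\beta.$$

Independence gives

$$\mathbb E\big[\|x-\widehat Dc\|^2+\|c\|^2\big]\le\ell(\rho,x)+2\beta\Lambda=\ell(\rho,x)+2\varepsilon.$$

The count $\|c\|_0$ is binomial with mean at most $\Lambda^2/\varepsilon$. By Chebyshev's inequality, it exceeds $k'$ with probability at most $\varepsilon$. The zero code has error at most one, so

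$$h_{k',1}(\widehat D,x)\le\|x-\widehat Dc\|^2+\|c\|^2+\mathbf 1\{\|c\|_0>k'\}.$$

Take expectations. ∎

### S1.2 Proof of Lemma 3.1

Drop the index $j$. All residuals have norm at most one, because $a=0$ is feasible in (3).

Define a string recursively, with $u_t=\theta\sum_{s<t}\sigma_sr_s$. Set $\sigma_t=\operatorname{sign}\langle d,r_t\rangle$ if $|\langle d,r_t\rangle|\ge3\theta$ and $|\langle u_t,r_t\rangle|<\theta$. Otherwise set $\sigma_t=0$. After $m$ nonzero entries,

$$\langle u,d\rangle\ge3\theta^2m,\qquad\|u\|^2\le3\theta^2m.$$

Hence $3\theta^2m\le1$ and $\|u\|\le1$. The string is therefore in the bank, and its vector is never rescaled. Its weight doubles in all but $\theta^{-2}$ of the rounds being counted.

Let $g_t=\pi_t\{u:|\langle u,r_t\rangle|\ge\theta\}$. The total weight starts at no more than $(2N+1)^{\theta^{-2}}$ and is multiplied by $1+g_t$ in round $t$. So any weight doubles at most $2\sum_tg_t+\theta^{-2}\log_2(2N+1)$ times. ∎

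### S1.3 Proof of Theorem 3.2

Write $\psi_t(u)=(|\langle u,r_t\rangle|-\tau_t)_+^2$. Problem (3) is convex, finite-dimensional and strictly feasible. Strong duality gives

$$\ell(\rho_t,x_t)=2\langle x_t,r_t\rangle-\|r_t\|^2-2\tau_t\Lambda-\tfrac12\int\psi_t\,d\rho_t.$$

Fix a dictionary $D$ with $p$ atoms. Let $c$ attain $h_{k,B}(D,x_t)$, and put

$$b_{i,t}=(|\langle d_i,r_t\rangle|-12\tau_t-3\theta_J)_+.$$

We have $2\langle x_t,r_t\rangle-\|r_t\|^2\le\|x_t-Dc\|^2+2\langle Dc,r_t\rangle$. Since $\|c\|_1\le B\sqrt k$ and $\|c\|\le B$,

$$2\langle Dc,r_t\rangle\le2\tau_t\Lambda+6B\sqrt k\,\theta_J+\varepsilon+\frac{B^2}\varepsilon\sum_ib_{i,t}^2.$$

By the choice of $J$,

$$\ell(\rho_t,x_t)\le h_{k,B}(D,x_t)+2\varepsilon+\frac{B^2}\varepsilon\sum_ib_{i,t}^2-\tfrac12\int\psi_t\,d\rho_t. \tag{S1}$$

Suppose $b_{i,t}>0$, and put $z=|\langle d_i,r_t\rangle|\le1$. The largest $\theta_j$ with $3\theta_j\le z$ satisfies $\theta_j>z/6>2\tau_t$. Thus $r_{j,t}=r_t$ and $b_{i,t}^2\le36\theta_j^2$. Also, $|\langle u,r_{j,t}\rangle|\ge\theta_j$ implies $\theta_j^2\le4\psi_t(u)$.

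Multiply Lemma 3.1 by $36\theta_j^2$ and sum over $j$. For each $i$ this gives

$$\sum_tb_{i,t}^2\le\frac{288}{w}\sum_t\int\psi_t\,d\rho_t+72J\log_2(2N+1).$$

Now sum (S1) over $t$. Because $288pB^2/(\varepsilon w)\le1/2$, the integrals contribute at most zero. Hence

$$\frac1N\sum_t\ell(\rho_t,x_t)\le\frac1N\sum_th_{k,B}(D,x_t)+2\varepsilon+\frac{72pB^2J\log_2(2N+1)}{\varepsilon N}.$$

The measure $\rho_t$ is independent of $x_t$. Take expectations, apply Lemma 2.1, and take the infimum over $D$. ∎

### S1.4 Proof of Proposition 3.3

Let the learner use $p'$ atoms. Choose $p$ of the first $p+2p'$ basis vectors uniformly. Give each mass $8\varepsilon/p$, and put the remaining mass at zero. Then $\mathrm{OPT}=0$.

If $N<p/(16\varepsilon)$, each chosen vector is unseen with probability at least $1/2$. Given the sample, an unseen vector is uniform among at least $2p'$ basis vectors. Its expected squared distance from the learner's span is therefore at least $1/2$. The expected risk is at least $2\varepsilon$. ∎

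## S2. Proofs for Proper Learning

The lower bound needs rigidity, a robust verifier, and a bound on what the low-rank term in (5) can accomplish. We establish these in turn and then assemble them.

### S2.1 Proof of Lemma 4.1

Here $o(1)$ denotes a quantity that tends to zero with $\delta$, at a rate depending only on $R$ and $B$. The nuclear norm is $\|\cdot\|_*$.

Split $[P]$ into pairs, and split the pairs into groups of $k$. Draw $\sigma\in\{\pm1\}^P$ uniformly, subject to opposite signs within each pair. To sample from $\nu$, choose a uniform group. Take $c$ uniform on the sphere of radius $1/R$ in that group's $k$ coordinates with $\sigma_i=1$, and output $Gc$.

**Step 1: one support for each subspace.** Let $G_\sigma$ consist of all $P/2$ columns with $\sigma_i=1$. Let $Q_T$ project onto the span of the atoms indexed by $T$. For a standard Gaussian vector $g$,

$$\mathbb E_{\sigma,g}\min_{|T|\le P/2}\|(I-Q_T)G_\sigma g\|^2\le R^2\delta P/2. \tag{S2}$$

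To see this, approximate each group's contribution by $k$ atoms and add the approximations with independent random signs. The law of $g$ is unchanged, and the expected squared errors add.

Define

$$\phi(\sigma)=\min_{|T|\le P/2}\|(I-Q_T)G_\sigma\|_F^2,$$

and let $T(\sigma)$ attain the minimum. For $0\preceq S\preceq I$, concavity of the logarithm gives

$$\mathbb E e^{-g^\top Sg/\delta}=\det(I+2S/\delta)^{-1/2}\le(1+2/\delta)^{-\operatorname{tr}S/2}.$$

Apply this to $S=G_\sigma^\top(I-Q_T)G_\sigma/R^2$ and sum over the at most $2^{2P}$ supports. Jensen's inequality and (S2) yield

$$\mathbb E\phi(\sigma)\le\frac{2R^2(2P\log2+P/2)}{\log(1+2/\delta)}=o(P).$$

**Step 2: a nearly exact symmetry.** Let $\Pi_\sigma$ project onto the range of $G_\sigma$, and write $T=T(\sigma)$. The singular values of $G$ are at least one, so $\operatorname{tr}(Q_T\Pi_\sigma)\ge P/2-\phi(\sigma)$. Since $\operatorname{rank}Q_T\le P/2$,

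$$\|(I-\Pi_\sigma)D_T\|_*\le\|(I-\Pi_\sigma)Q_T\|_F\|D_T\|_F\le\sqrt{P\phi(\sigma)}.$$

The atoms in $T(\sigma)\cup T(-\sigma)$ approximate $G$ with squared Frobenius error at most $\phi(\sigma)+\phi(-\sigma)$. There are therefore at least $P-\phi(\sigma)-\phi(-\sigma)$ of them. In expectation, only $o(P)$ atoms lie outside this union.

Put $\tau_j=1$ for $j\in T(\sigma)$ and $\tau_j=-1$ otherwise. Then $D$ is within expected nuclear distance $o(P)$ of a matrix whose $j$th column lies in the range of $G_{\tau_j\sigma}$. With $Z=G^+D$, where $G^+$ is the pseudoinverse, it follows that

$$\|D-GZ\|_*=o(P),\qquad \mathbb E\|Z-\operatorname{diag}(\sigma)Z\operatorname{diag}(\tau)\|_*=o(P).$$

**Step 3: averaging the symmetry.** The map

$$\mathcal AY=\tfrac12\big(Y+\mathbb E[\operatorname{diag}(\sigma)Y\operatorname{diag}(\tau)]\big)$$

is a contraction in nuclear norm. Hence $\|Z-\mathcal A^rZ\|_*\le r\cdot o(P)$.

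This map multiplies entry $(i,j)$ by $(1+F_{ij})/2$, where $F_{ij}=\mathbb E\sigma_i\tau_j$. The two values of $F_{ij}$ in a pair are opposite. By Bessel's inequality, each column of $F$ thus has at most one entry above $1/\sqrt2$. All other multipliers lie in $[0,0.9]$.

The columns of $Z$ have norm at most one. So $\mathcal A^rZ$ is within nuclear distance $2P(0.9)^r$ of a matrix $M_0$ with entries in $[-1,1]$ and at most one nonzero per column. Letting $r$ grow slowly gives $\|D-GM_0\|_*=o(P)$. Splitting the singular values yields

$$D=GM_0+E_1+E_2,\qquad \operatorname{rank}E_1=o(P),\qquad\|E_2\|_{\rm op}=o(1).$$

**Step 4: removing duplicates.** Let $U$ consist of the vectors supported on the zero rows of $M_0$ and orthogonal to the range of $G^+E_1$. For $\|c'\|\le B$, the projection of $G^+Dc'$ onto $U$ has norm $o(1)$. Under $\nu$ we have $\mathbb Ecc^\top=I/(R^2P)$. The risk assumption therefore forces $\dim U=o(P)$.

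Thus $M_0$ has $o(P)$ zero rows. Keep one nonzero entry in each other row. The discarded entries occupy $o(P)$ columns, whose contribution can be added to $E_1$. ∎

### S2.2 A verifier for one stored symbol

We use the following assignment tester of Dinur (2007), which builds on Ben-Sasson and Sudan (2008). Every Boolean circuit of size $S$ has a system of $S\operatorname{polylog}S$ two-variable constraints over an absolute alphabet, whose variables include the circuit inputs. Every accepted input extends to a satisfying assignment. If an input is at relative distance $\gamma$ from all accepted inputs, every extension violates at least a fraction $\gamma/C$ of the constraints.

**Lemma S1.** There are absolute constants $\Delta,C_1,\gamma_0>0$ and an absolute finite alphabet $\Sigma$ with the following property. Fix $\beta\in(0,1/2]$ and a power of two $Q\ge2$. For all large $K$ there exist:

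- a graph on $K$ vertices, of degree at most $\Delta$, with $n\ge\gamma_0K$ distinguished vertices called *ports*;
- a code $\mathrm{Enc}:[Q]^q\to\{\pm1\}^n$ with $q=\Omega_{\beta,Q}(K/\log^{C_1}K)$ and $Q^q\le2^{\beta^2n}$, in which distinct messages have codeword inner product at most $\beta n$ in absolute value;
- for every query $(i,v)\in[q]\times[Q]$, a set of admissible states at each vertex.

A state assigns a symbol of $\Sigma$ to each incident edge and, at a port, a sign. The following hold.

(a) If $y_i=v$, there are admissible states that agree on all edges and have port signs $\mathrm{Enc}(y)$.

(b) Let $\gamma\le\gamma_0$. Suppose admissible states are given at all but $\gamma K$ vertices and agree on the edges between them. Then, for some $y$ with $y_i=v$, all but $C\gamma K$ ports carry the sign prescribed by $\mathrm{Enc}(y)$.

*Proof.* Put $n_0=\lfloor K/\log^{C_1}K\rfloor$. A random binary Toeplitz matrix sends each nonzero message to a uniform word. Hoeffding's inequality and a union bound give such a code with $\lfloor\beta^2n_0/4\rfloor$ message bits, length $n_0$, and absolute correlations at most $\beta$. Fast convolution computes it with $n_0\operatorname{polylog}n_0$ gates.

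Consider the circuit with inputs $(X,X',y,i,v)$ that checks three conditions: $X$ encodes $y$, $X'$ encodes $(i,v)$, and $y_i=v$. Apply the tester. For $C_1$ large, its constraints can be repeated equally until their number is a small constant multiple of $K$. Give all bits of $X$ and $X'$ an equal number $\Theta(K/n_0)$ of additional copies.

Replace each variable by a cloud consisting of its occurrences and copies. Join each cloud by equality constraints along a bounded-degree expander (Papadimitriou and Yannakakis, 1991). Pad to $K$ vertices. The ports are the copies of $X$, and $\mathrm{Enc}$ is the repeated code. A query fixes the copies of $X'$ to its own encoding.

An admissible state lists values for a vertex and its neighbors that obey the incident constraints and any value fixed at that vertex. Its symbol on an edge is the pair of endpoint values. This gives (a).

For (b), assign the missing vertices arbitrary values. At most $C\gamma K$ constraints fail. By expansion, all but $C\gamma K$ vertices agree with the plurality value of their cloud. The plurality assignment violates a fraction at most $C\gamma$ of the tester's constraints. Its input is therefore within relative distance $C\gamma$ of an accepted input. The code has relative distance at least $1/4$, so for small $\gamma$ that accepted input has the prescribed query. Its message $y$ satisfies (b). ∎

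### S2.3 The hard dictionaries and signals

Put $K=k-1$. Constants will be chosen in the order

$$B\ \to\ \gamma\ \to\ A\ \to\ (R,\alpha)\ \to\ \xi\ \to\ \delta\ \to\ \zeta\ \to\ L\ \to\ (\beta,Q).$$

Afterwards $k$ and $p/k$ are taken sufficiently large. We first describe one block. Vectors $f$ with different subscripts are members of a fixed orthonormal basis of $H$.

**Verifier vectors.** Orient the graph of Lemma S1. A *context* $\kappa$ at a vertex $u$ consists of a label $\lambda_u\in[A]$, a label $\lambda_e\in[A]$ for each incident edge, a set of states, and a sign $\omega$. For each context and each state $\eta$ in its set, define

$$g_{u,\kappa,\eta}=f_{u,\kappa}+f_{u,\kappa,\eta}+\sum_{e\ni u}\pm f_{e,\lambda_e,\eta(e)}-\mathbf 1\{u\text{ is a port}\}\,\omega\operatorname{sign}(\eta)f_u.$$

The edge sign is positive at the head and negative at the tail.

Pad with fresh basis vectors so that a block has $P_0=O_A(k)$ verifier vectors, with $P_0$ a multiple of $2k$. Each vector has a private coordinate and at most $\Delta+3$ nonzero coordinates. Each coordinate occurs in $O_A(1)$ vectors. The singular values thus lie in $[1,R]$, where $R$ depends only on $A$.

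**Memory vectors.** A block has $m=\lfloor\zeta K\rfloor$ addresses. Address $a$ has a mask $\omega_a\in\{\pm1\}^n$, to be fixed in Lemma S3, and stores a message $y_a\in[Q]^q$. Put

$$\Theta_a(y)=\sum_{u\text{ port}}\omega_{a,u}\mathrm{Enc}(y)_uf_u,\qquad g_a=f_a+\Theta_a(y_a)/\sqrt K.$$

Use $n_{\rm bl}=\lfloor p/(P_0+m)\rfloor$ orthogonal blocks, with the same masks and separate messages. Let $G$ collect all $P=n_{\rm bl}P_0$ verifier vectors.

Normalize the verifier and memory vectors, and pad with fresh basis vectors to obtain a dictionary $D_y$ with $p$ atoms. The private coordinates show that its least singular value is at least $s_0=(\Delta+3)^{-1/2}$. It has zero risk on the distribution $\nu$ of Lemma 4.1.

**Probe signals.** Choose a block, an address $a$, and an index $i\in[q]$ uniformly, and let $v=(y_a)_i$. Give every vertex and edge an independent uniform label. Let $\kappa_u$ contain these labels, the admissible states for $(i,v)$, and the sign $\omega_{a,u}$ (take $+1$ away from ports). With $C_0=\Delta+5$, output

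$$x=\frac{\widetilde x}{\sqrt{C_0K}},\qquad \widetilde x=\sum_uf_{u,\kappa_u}+\frac{\sqrt K}2f_a.$$

To represent $\widetilde x$, give coefficient $1/2$ to the $K$ vectors supplied by Lemma S1(a), and coefficient $\sqrt K/2$ to $g_a$. The edge, port and address coordinates of the residual vanish. Each vertex contributes squared error $1/2$. After normalization the code is $k$-sparse with norm at most one. Therefore

$$h_{k,B}(D_y,x)\le1/(2C_0). \tag{S3}$$

### S2.4 Accurate reconstruction requires a correct memory vector

Suppose $D$ has the form (5). Let $W$ be the range of $E_1$, with projector $\Pi_W$. In a given block, define the *list* of address $a$ as

$$\mathcal Y_a=\{y:\|\Pi_W\Theta_a(y)\|\ge\alpha\sqrt n\}.$$

A probe is *served* if this list contains a message $y$ with $y_i=v$.

Let $t_b$ be the sum of $\|\Pi_Wf\|^2$ over the coordinates of block $b$. The average of $t_b$ over blocks is at most $\xi P_0$.

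**Lemma S2.** One can choose $\gamma$, $A$ and $\alpha$, depending only on $B$, so that for all sufficiently small $\xi$ and large $K$,

$$\mathbb E_{\rm probe}\,h_{k,B}(D,x)\ge\frac1{2C_0}+\frac\gamma{C_0}\Big(\mathbb P(\text{not served})-\frac1{10}\Big).$$

*Proof.* Let $c$ be an optimal code for $x$, multiplied by $\sqrt{C_0K}$. Put

$$z=Mc,\qquad w=E_1c,\qquad r=\widetilde x-Gz-w.$$

Then $z$ is $k$-sparse and $\|z\|\le B\sqrt{C_0K}$. For small $\xi$,

$$\|r\|^2\le C_0K\,h_{k,B}(D,x)+C\xi BK\le2K. \tag{S4}$$

The vector $\widetilde x-Gz$ has at most $CK$ nonzero coordinates. Thus $w$ belongs to the set

$$\mathcal W=\Big\{w\in W:\ \|w\|\le CRB\sqrt K,\ \ \sum_f\min(\langle w,f\rangle^2,1)\le CK\Big\},$$

which does not depend on the probe.

**Step 1: fresh labels avoid $W$.** Call the vertices and edges of the chosen block *sites*. At a vertex $u$, the cell of label $\lambda$ consists of all coordinates $f_{u,\kappa}$ and $f_{u,\kappa,\eta}$ whose vertex label is $\lambda$. At an edge, it consists of the coordinates $f_{e,\lambda,\cdot}$. Cells are disjoint, contain no port coordinate $f_u$, and have size $O_A(1)$. The probe selects one of $A$ cells at each site independently. Define

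$$Y=\sup_{w\in\mathcal W}\ \sum_{f\text{ in a selected cell}}\min(\langle w,f\rangle^2,1)\le CK.$$

For fixed $w$, the sum has mean at most $CK/A$. Apply symmetrization and the contraction inequality (Ledoux and Talagrand, 1991) separately to each position within a cell. A randomly signed sum of distinct coordinates of block $b$ has expected squared projection at most $t_b$ on $W$. Hence, in block $b$,

$$\mathbb EY\le CK/A+O_{A,B}\big(\sqrt{Kt_b}\big).$$

Averaging over blocks gives

$$\mathbb EY/K\le C/A+O_{A,B}(\sqrt\xi). \tag{S5}$$

For a site $s$, let $\psi_s$ be the squared norm of $\widetilde x-Gz$ on its selected cell, truncated at one. Let $r_{\rm cell}$ and $r_{\rm port}$ be the restrictions of $r$ to the selected cells and to the ports. The triangle inequality gives $(\sum_s\psi_s)^{1/2}\le\|r_{\rm cell}\|+\sqrt Y$. Therefore

$$\|r\|^2\ge\sum_s\psi_s+\|r_{\rm port}\|^2-C\sqrt{KY}. \tag{S6}$$

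**Step 2: decoding the coefficients.** Let $n_u$ count the nonzero coefficients of $z$ in the selected context at $u$. Call every other nonzero coefficient *stray*, and let $n'$ be their number. Then $\sum_u(n_u-1)\le1-n'$.

The selected context contributes squared error $(1-\sum_\eta z_\eta)^2+\sum_\eta z_\eta^2$. Thus

$$\psi_u\ge\frac1{1+n_u}\ge\frac12-\frac{n_u-1}3+\frac16\mathbf 1\{n_u\ne1\}.$$

Call $u$ *regular* if $n_u=1$ and its coefficient lies in $[1/4,3/4]$. An irregular vertex with $n_u=1$ has $\psi_u\ge1/2+1/8$. Consequently

$$\Xi:=\sum_s\psi_s-\frac K2+\frac13\ \ge\ \frac{n'}3+\frac{\#\{\text{irregular vertices}\}}8+\sum_{e}\psi_e. \tag{S7}$$

Each regular vertex specifies an admissible state. If two such states disagree on an edge untouched by stray vectors, then $\psi_e\ge1/8$. Each stray touches at most $\Delta$ edges. Deleting at most $C\Xi$ vertices therefore leaves consistent admissible states.

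Suppose $\Xi+\|r_{\rm port}\|^2\le\gamma K$. Lemma S1(b) gives a message $y$ with $y_i=v$ whose codeword matches all but $C\gamma K$ ports.

Each retained matching port contributes at least $1/4$ to $-\langle Gz,\Theta_a(y)\rangle$. Retained vertices that are not ports contribute zero. At most $C\gamma K+1$ nonzero coefficients remain. Each verifier vector has inner product at most one in absolute value with $\Theta_a(y)$. By Cauchy–Schwarz,

$$\langle w,\Theta_a(y)\rangle\ge\frac{n-C\gamma K}4-CB\sqrt{K(\gamma K+1)}-\sqrt{\gamma Kn}\ge\frac n6,$$

once $\gamma$ is small in terms of $B$ and $K$ is large. Since $\|w\|\le CRB\sqrt K$, the probe is served for $\alpha=1/(CRB)$.

**Step 3: averaging.** An unserved probe must have $\Xi+\|r_{\rm port}\|^2>\gamma K$. Combining (S4), (S6) and (S7) gives

$$C_0\,h_{k,B}(D,x)\ge\frac12+\gamma\mathbf 1\{\text{not served}\}-\frac1{3K}-C\sqrt{Y/K}-C\xi B.$$

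Choose $A$ large, then $\xi$ small, then $K$ large. By (S5), the last three terms have total mean at most $\gamma/10$. ∎

### S2.5 Most lists are short

Call an address *rich* if its list has at least $L$ messages.

**Lemma S3.** Let $\zeta\le\alpha^2\gamma_0/100$ and $L=\lfloor\alpha^2\gamma_0/(100\zeta)\rfloor$. For $\beta$ small and $K$ large, the masks can be chosen so that the following holds for every subspace $W$. A block with at least $m/8$ rich addresses has $t_b\ge\alpha^4K/C$.

*Proof.* Our choices give $\alpha^2\gamma_0K/400\le Lm\le\alpha^2n/100$. Draw the masks independently and uniformly.

Fix $\lceil m/8\rceil$ addresses and $L$ distinct messages for each. Let $X_a$ have the corresponding columns $\Theta_a(y)/\sqrt n$. If $\beta\le\alpha/(10L)$, then $X_a$ is within Frobenius distance $\alpha\sqrt L/10$ of an orthonormal frame.

Expose the masks in order, constructing mutually orthogonal frames in the port space. Let $V$ be the span of those already constructed, so $\dim V\le Lm$. Each column of $X_a$ is uniform on the normalized cube. Its projection on $V$ has mean norm at most $\alpha/10$.

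Talagrand's concentration inequality says that a convex 1-Lipschitz function of independent signs exceeds its mean by $t$ with probability at most $Ce^{-t^2/C}$. So all $L$ projections have norm at most $\alpha/5$, except with conditional probability $CLe^{-\alpha^2n/C}$. Call this event a success.

On success, $(I-\Pi_V)X_a$ is within $3\alpha\sqrt L/10$ of an orthonormal frame. Its polar factor $F_a$ is a nearest such frame and can be chosen in $V^\perp$. Thus

$$\|F_a-X_a\|_F\le\alpha\sqrt L/2.$$

Add $F_a$ to the collection.

There are at most $2^m2^{\beta^2nLm}$ choices of addresses and messages. The probability that some choice has fewer than $m/16$ successes is at most

$$2^{2m}\,2^{\beta^2nLm}\big(CLe^{-\alpha^2n/C}\big)^{m/16}.$$

This is below one when $\beta^2L$ is sufficiently small relative to $\alpha^2$ and $K$ is large. Fix masks for which no choice fails.

Now choose rich addresses and messages from their lists. Each success gives $\|\Pi_WF_a\|_F\ge\alpha\sqrt L/2$. Orthogonality of the frames yields $t_b\ge\alpha^2Lm/64\ge\alpha^4K/C$. ∎

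### S2.6 Proof of Theorem 4.2

For $k$ bounded in terms of $B$, Proposition 3.3 suffices. Assume that $k$ is large.

Fix $\gamma,A,R,\alpha$ as above. Choose $\xi$ small enough for Lemma S2, and so that $\xi P_0$ is at most one eighth of the threshold in Lemma S3. This is possible because $P_0=O_A(K)$, and that threshold does not depend on $\zeta$ or $L$. At most one eighth of the blocks then have $m/8$ rich addresses. Overall, at most one quarter of the addresses are rich.

Take $\delta$ from Lemma 4.1. Choose $\zeta\le\delta/3$, $L$ and $\beta$ as in Lemma S3, and a power of two $Q\ge10L$. For $p/k$ large,

$$p\le(1+1/n_{\rm bl})(1+\zeta)P\le(1+\delta)P.$$

Draw all messages independently and uniformly. The number of stored symbols is

$$n_*=n_{\rm bl}\,mq=\Omega_B(pk/\log^{C_1}k).$$

Let $\mu_y$ give weight $1-\delta/2$ to $\nu$ and weight $\delta/2$ to the probes. By (S3), $\mathrm{OPT}\le\delta/(4C_0)$.

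Reveal the block, address, index and symbol of every training probe. This only helps the learner. The other symbols remain independent and uniform. Suppose at most $n_*/10$ symbols have been revealed, and condition on the data and on $\widehat D$. There are two cases.

- If $\mathbb E_\nu h_{k,B}(\widehat D,x)>\delta$, the excess risk is at least $\delta/4$.
- Otherwise Lemma 4.1 applies, and we choose the decomposition from $\widehat D$ alone. At least a fraction $0.65$ of the symbols are unrevealed and lie at addresses that are not rich. Each is served with probability at most $L/Q\le0.1$. By Lemma S2, the conditional expected excess risk is at least

$$\frac\delta2\cdot\frac\gamma{C_0}\,(0.65\cdot0.9-0.1)\ge\varepsilon_1:=\frac{\delta\gamma}{5C_0}.$$

Both cases give conditional expected excess risk at least $\varepsilon_1$.

For $\varepsilon\le\varepsilon_1/4$, give $\mu_y$ weight $4\varepsilon/\varepsilon_1$ and put the remaining mass at zero. All excess risks are multiplied by this weight. If $N\le n_*\varepsilon_1/(80\varepsilon)$, Markov's inequality shows that at most $n_*/10$ symbols are revealed with probability at least $1/2$. Excess risk is nonnegative, so its expectation is at least $2\varepsilon$. Some fixed choice of messages attains this bound. ∎

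### S2.7 Proofs of Proposition 4.3 and Corollary 4.4

Fix the sample and $\eta\in(0,1)$. Let $\Phi$ be a normalized Gaussian map into dimension $d'=\lceil C\eta^{-2}k\log(2pN)\rceil$. For a fixed $D$, with probability at least $1/2$, this map preserves squared norms within a factor $1\pm\eta$ on every span of one sample point and $k$ atoms. On that event, every sample loss changes by at most $\eta$, and the projected atoms have norm at most two.

Take a finite family of dictionaries whose loss vectors are $5\eta$-separated in the maximum norm. Some single $\Phi$ works for at least half of the family. The square root of the loss is $B\sqrt k$-Lipschitz in the largest atom displacement. A net of the projected atoms therefore bounds the family's size by

$$2(CB\sqrt k/\eta)^{pd'}.$$

Symmetrization and Dudley's entropy integral, truncated at $N^{-1/2}$, bound the expected uniform deviation by $C\sqrt{pk/N}\log^2(2BpN)$. This proves Proposition 4.3.

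For the class in Corollary 4.4, every optimal $k$-sparse code has norm at most $1/s$. Its loss is therefore $h_{k,1/s}$. The uniform deviation bound and Theorem 3.2 apply with $B=1/s$. The dictionaries $D_y$, and the orthonormal dictionaries in Section S1.4, belong to the class when $s\le s_0$. Both lower bounds thus apply unchanged. ∎
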